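# When the Computation–Transmission Tradeoff Vanishes: Information Freshness in Long Non-Preemptive Tandems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet cannot be processed while it is in transit. An update that needs $W$ units of sequential computation and crosses $n$ links of mean service time $m$ therefore seems bound to have age about $nm+W$. We show that this is false for random links, even without preemption. We assume Poisson arrivals, a unit-speed processor at every node, and positive i.i.d. transmission times with finite fourth moment. A causal controller observes the whole line and may keep and resend partially processed copies. If the transmission time has variance $\sigma^2>0$, the minimum average age of information (AoI) is $nm+O(\sqrt n)$ for every $W\le\gamma n\sigma^2/m$, where $\gamma>0$ depends only on the kurtosis. A linear amount of computation is thus free to first order, while deterministic links charge it in full. We also quantify the value of each copy. Suppose that an update may use each link at most $c$ times and that the service distribution function is $O(t)$ near zero. Then a small load of $\theta$ units of computation per hop raises the asymptotic AoI per hop by $\theta^{2^{c-1}}$, up to constant and logarithmic factors.

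## I. Introduction

An edge computing system must decide how much of the work on a status update is done at the source and how much is delegated to servers further along. Zou, Ozel and Subramaniam [1] studied this decision through the age of information (AoI) [2]. They derived average and peak AoI for four packet management schemes in a computation queue followed by a transmission queue, and tuned the computation time numerically. Their numerical results suggest that non-preemptive schemes benefit from deterministic service, in agreement with the single-server results of [3]. They called for further study of the role of variance.

Other work on AoI with processing includes [4], [5]. For multi-hop networks without computation, the AoI of a preemptive memoryless line is additive over its hops [6]. Bedewy, Sun and Shroff [7] proved that preemptive last-generated-first-served is optimal for memoryless links. For new-better-than-used links, they bounded the optimality gap of its non-preemptive version by a quantity linear in the number of hops.

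We consider a line in which every node can compute, and we optimize over all causal policies. A node may keep working on an update that it has already forwarded, and send the improved copy later. This looks useless, since the improved copy starts late and cannot overtake the first one. Random service times, however, let it catch up. Our contributions, for the model of Section II, are the following.

- **Free computation.** For every non-constant service time, a positive amount of computation per hop can be performed at average AoI $nm+O(\sqrt n)$ (Theorem 1). No policy does better than $nm$, even with nothing to compute.
- **The role of variance.** The largest free load per hop is zero for deterministic links and lies strictly between $0$ and $m$ otherwise. For Gamma service with shape $\xi\ge1$, it is of order $m/\xi$ up to a logarithmic factor (Theorem 2). Variance can therefore help at first order without preemption.
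- **The value of a copy.** Each additional transmission allowed per link squares the AoI cost of a small load, up to constant and logarithmic factors (Theorem 3). The converse holds for all causal policies when $\Pr[S\le t]=O(t)$. In that case no bounded number of copies makes computation free.
- **Compression.** Suppose that computation shortens the packets smoothly, as in [1], and that links are random. In a long line, two transmissions per link then beat every operating point of the tradeoff curve at first order (Theorem 4).

Several ingredients have precedents. Computing while an older state is being transferred is the idea of pre-copy migration [8]. Redundant computation hides link latencies in [9], and packets are replicated across parallel servers in [10]. Gaps between packets in a long line are treated as random walks in [11]. Our hierarchy is similar in spirit to the relaying protocol of [12], where each level squares an error probability. We are not aware of an earlier result that hides a linear amount of sequential computation behind non-preemptive links.

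Our results are asymptotic in $n$, and the constant $\gamma$ given by our proof is very small. Section III gives a simple scheme with explicit and substantial gains.

## II. The Tandem Queue Model

The nodes are $0,\dots,n$, and link $k$ leads from node $k-1$ to node $k$. Updates arrive at node $0$ as a Poisson process of fixed rate $\lambda$. The *level* of a copy of an update is the amount of computation it has received. Each node has one processor, which raises the level of one copy at a time at unit rate. A node may duplicate a copy at any moment at no cost. The computation is sequential, so two copies cannot be combined into one of higher level. Levels do not change in transit. An update is *delivered* when node $n$ holds a copy of level at least $W$. Its latency $L$ is the time from arrival to delivery.

A link carries one packet at a time and cannot be preempted. All transmission times, including those of repeated transmissions, are i.i.d. and unknown until completion. They are distributed as $S$, where $S>0$ and $\mathbb E[S^4]<\infty$. We write $m=\mathbb E[S]$ and $\sigma^2=\operatorname{Var}(S)$, and $Z_j$ for a sum of $j$ independent copies of $S$. For $\alpha\ge0$,

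$$M_S(\alpha)\triangleq\mathbb E[e^{-\alpha S}]\le\exp\!\big(-\alpha m+\alpha^2\mathbb E[S^2]/2\big).\tag{1}$$

As in [7], a causal policy may use the history of the whole network. It may also randomize, idle, store and discard. Let $\Pi_c$, for $1\le c\le\infty$, be the policies that send each update at most $c$ times over each link.

The age $\Delta(t)$ is $t$ minus the arrival time of the newest delivered update, with $\Delta(t)=t$ before the first delivery. Define

$$\Delta_c^*(n,W)=\inf_{\Pi_c}\ \limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[\Delta(x)]\,dx,\qquad \rho_c(\theta)=\limsup_{n\to\infty}\frac{\Delta_c^*(n,\theta n)}{n}-m .$$

We call $\rho_c(\theta)$ the *price* of the load $\theta$. It is nondecreasing in $\theta$. Our lower bounds on it also hold with $\liminf$ in place of $\limsup$.

### A. Routes and Lower Bounds

A *route* of an update is a sequence of its transmissions, one per link, each starting no earlier than the previous one ends. Its *transit time* $X$ is the sum of their durations. Tracing the delivered copy back to the source gives a route with

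$$L\ge X+W.\tag{2}$$

Conversely, suppose that every node processes and sends its copy of highest level. Then all the time that a route spends waiting at nodes is converted into level. Our schemes follow this rule, so we only have to schedule their transmissions.

**Lemma 1.** (a) $\Delta_\infty^*(n,W)\ge nm$.

(b) Fix $\phi,\epsilon>0$. Suppose that for all large $n$, under every policy in $\Pi_c$ and conditionally on the arrival process, each update has $\Pr[L\le n\phi]\le e^{-\epsilon n}$. Then $\liminf_n\Delta^*_c/n\ge\phi$.

**Proof.** (a) In the spirit of the equivalent queues of [1], we treat all updates that arrive after time $t-x$ as one packet. On each link, take the first transmission of any of them. Each of these transmissions starts after the previous one ends, and their durations are i.i.d. Hence $\Pr[\Delta(t)\ge x]\ge\Pr[Z_n>x]$ for $x\le t$. Integrate over $x$ and let $t\to\infty$.

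(b) For $t\ge n\phi$, the event $\Delta(t)<n\phi$ requires an arrival in $[t-n\phi,t]$ with $L\le n\phi$. This has probability at most $\lambda n\phi e^{-\epsilon n}$. ∎

### B. From One Update to a Stream

The next lemma lets us design schemes for a single update in an empty network. It is proved in the Appendix.

**Lemma 2.** Consider a rule for one update that starts at time $0$ and uses each link at most $c\le n$ times. Let $t_0,\dots,t_n\ge0$ and $\tau\ge\sqrt n$ be deterministic. Suppose that, with probability at least $1/2$, the rule delivers the update by time $t_n+\tau$ and, for every $k$, uses link $k$ and processor $k$ only during $[t_k-\tau,t_k+\tau]$. Then
$$\Delta_c^*(n,W)\le t_n+C\tau,$$
where $C$ depends only on $\lambda$ and $\mathbb E[S^4]$.

When we apply the lemma, processor $k$ is switched on only during its window. The window is chosen to contain the waiting time of the relevant routes at node $k$.

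## III. One or Two Transmissions per Link

### A. One Transmission, or Deterministic Service

**Proposition 1.** We have $\rho_1(\theta)=\theta$. If $\sigma=0$, then $\rho_c(\theta)=\theta$ for every $c\le\infty$.

**Proof.** Let each of the nodes $1,\dots,n$ compute for time $\theta$ before passing the update on. By Kolmogorov's inequality, Lemma 2 applies with $t_k=k(m+\theta)$ and $\tau=O(\sqrt n)$. This gives both upper bounds.

If $c=1$, there is only one route, and its transit time is distributed as $Z_n$. By (1), $\Pr[Z_n\le n(m-\epsilon)]$ is exponentially small. If $\sigma=0$, every route has $X=nm$. In both cases, (2) and Lemma 1(b) give the lower bound. ∎

### B. Two Transmissions with Memoryless Service

**Proposition 2.** If $S$ is exponential and $\theta=m/(a+1)$ for an integer $a\ge1$, then $\rho_2(\theta)\le\theta^2/m$.

**Proof.** The scheme works in cycles. The first node of a cycle sends a *leader* and keeps computing. When the leader has crossed $a$ links, that node sends a *follower*. Both are forwarded without waiting. The difference between the indices of the links they occupy is a simple symmetric random walk started at $a$. The cycle ends in one of two ways.

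- If the walk reaches $2a$, the follower is abandoned. A new cycle starts at the node that the leader has just reached.
- If the walk reaches $0$, the follower has arrived at the node that is transmitting the leader. It is processed there until the link is free, and then crosses that link. A new cycle starts at the next node.

Each link is used at most twice. Each outcome has probability $1/2$. The walk makes $a^2$ steps on average, and on average $a^2/2$ of them are steps of the leader. A cycle therefore covers $a+a^2/2+1/2=(a+1)^2/2$ links on average. By Wald's identity, its mean duration is $m[(a+1)^2+1]/2$.

A successful follower waits for $a$ transmissions at the start and for one residual transmission at the end. Both waits are independent of the steps of the walk. The mean level gained per cycle is thus at least $m(a+1)/2$.

Per link, the scheme takes time $m+\theta^2/m$ and gains level $\theta$. The cycles are i.i.d., so by the strong law Lemma 2 applies with $t_k=k(m+\theta^2/m)$ and some $\tau=o(n)$. Node $n$ makes up any $o(n)$ shortfall in level. ∎

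For example, a load of $m/10$ per hop raises the asymptotic AoI by 10% with one transmission per link, and by at most 1% with two.

## IV. Unlimited Transmissions per Link

From now on $\sigma>0$. Let $K$ be any upper bound on the kurtosis $\mathbb E[(S-m)^4]/\sigma^4$.

**Theorem 1.** There is $\gamma>0$, depending only on $K$, such that for all large $n$ and all $W\le\gamma n\sigma^2/m$,
$$nm\le\Delta_\infty^*(n,W)\le nm+C\sqrt n .$$
Here $C$ depends only on $\lambda$ and the law of $S$. The upper bound is attained with $n^{o(1)}$ transmissions of each update per link.

The idea is to let the follower run a scheme of its own. A follower that loses time at rate $f$ per link can still catch up over about $f^{-2}$ links. The leader pays for one extra transmission on this stretch, so the price falls from $f$ to order $f^2$. A constant fraction of the work is lost with abandoned followers. We recover almost all of it by giving the leader further followers on shorter scales. The losses then become summable, and the step can be repeated indefinitely.

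Put $v=\sigma^2/m^2$. Since $\mathbb E|S-m|\le 2m$, Hölder's inequality gives $\sigma^2\le(2m)^{2/3}(K\sigma^4)^{1/3}$. Hence $v\le4K$.

### A. Plans

A *plan* is a causal randomized rule for one update on $b$ consecutive links, started at time $0$. It has *length* $b$, *lag* $d\le b$ and *multiplicity* $c\le b$ if the following hold.

- **(P1)** It has a *head*, which consists of exactly $b+d$ back-to-back periods starting at time $0$. Each period is a transmission or a pause. Its length is distributed as $S$, independently of the past. The head crosses the links in order, each at least once. Let $h_k$ be the end of its last transmission on link $k$, with $h_0=0$. At time $h_k$ it is known that this transmission is the last. Let $T$ be the end of the final period.
- **(P2)** Every other transmission on link $k$ starts in $[h_k,\,h_k+\sigma\sqrt b]$.
- **(P3)** Each link is used at most $c$ times.

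*Plain forwarding* is the plan with $d=0$ and $c=1$.

Let $V$ be the maximum of $T-X$ over the routes completed by time $T$. The plan raises the level by at least $V$. Given a reference load $\theta_1>0$, put
$$Y=\min\{V/(\theta_1b),\,1\},$$
and call $\mathbb E[Y]$ the *efficiency*.

Plans are concatenated by starting each one where and when the previous head ends. Lengths and lags add, and $V$ is superadditive. Repeating a plan therefore keeps its multiplicity and its *lag rate* $d/b$, and does not lower its efficiency.

Let $s=\sigma\sqrt b$ and $u\ge1$. A run of a plan is *$u$-regular* if $|h_k-km|\le2us$ for all $k$, $|T-bm|\le2us$, and no transmission lasts longer than $2us$.

**Lemma 3.** Suppose $\max(d,1)\,m\le s$. Then a run is $u$-regular with probability at least $1-(12+3K)u^{-4}$. In a regular run, every transmission on link $k$ lies within $[km-3us,\ km+5us]$.

**Proof.** Let $Z_j$ be the end of the $j$th period. Then $h_k=Z_j$ for some $j\in[k,k+d]$, and $T=Z_{b+d}$. Doob's inequality for fourth moments gives
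$$\Pr\Big[\max_{j\le b+d}|Z_j-jm|>us\Big]\le(12+2K)u^{-4}.$$
There are at most $b^2$ transmissions. Each exceeds $m+us$ with probability at most $Ku^{-4}b^{-2}$. This proves the first claim. For the second, a transmission on link $k$ starts between $h_{k-1}$ and $h_k+s$. ∎

### B. A Leader Plan Followed by a Follower Plan

**Lemma 4.** There are an absolute constant $\kappa\in(0,1)$ and constants $N_0,C_1$ depending only on $K$ with the following property. Let $N\ge N_0$ be even. Let $A$ and $B$ be plans of the same length $b\ge N$, with efficiencies at least $\eta_A$ and $\eta_B$, where $0\le\eta_A\le\eta_B$. Suppose that

$$N\max(d_A,d_B,1)^2\le vb.\tag{3}$$

Then there is a plan of length $N^4b$, multiplicity $c_A+c_B$ and lag rate $d_A/b+1/(Nb)$, whose efficiency is at least

$$\eta_A+\kappa(\eta_B-\eta_A)-C_1N^{-1/5}.\tag{4}$$

The lag of $B$ does not appear in the new lag rate.

**Proof.** Put
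$$s=\sigma\sqrt b,\qquad u=N^{3/10},\qquad H=12us,\qquad a=4s\sqrt N .$$
In this proof, implied constants depend only on $K$, and $N_0$ is taken sufficiently large.

*1) Construction.* Divide $Nb$ links into $N$ segments of $b$ links. The leader runs $A$ on the successive segments from time $0$. The follower runs $B$ on the same segments from time $a$.

Both are subroutines. When a subroutine requests a transmission, we either *perform* it or *fake* it. To fake it, we draw a private sample of $S$ and report completion after that time. The choice is made when the transmission starts, so it does not change the law of what the subroutine observes. We may therefore regard the $2N$ runs as independent complete runs of $A$ and $B$, fixed in advance and revealed as time passes.

Let $t_i^A$ and $t_i^B$ be the times at which these runs begin segment $i$, and put $G_i=t_i^B-t_i^A$. Let $h_k^A$ and $h_k^B$, for $0\le k\le Nb$, be their head times on the common clock, with $h_0^B=a$. The follower *catches up* on link
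$$\nu=\min\{1\le k\le Nb:\ h^B_{k-1}\le h^A_k\},$$
where $\nu=\infty$ if there is no such link. Put $i^*=\lceil\nu/b\rceil$. The rules are as follows.

1. The leader's head transmissions are performed, and its periods form the new head.
2. Segment $i\ge2$ is *muted* if, at time $t_i^A$, the follower has already begun segment $i-1$ and did so by time $t^A_{i-1}+H$. In a muted segment, the leader's non-head requests are faked.
3. Any other request on link $k$ is performed exactly when the link is free and the new head has finished with link $k$, at most $N^2s$ time units earlier.
4. At time $h_\nu^A$ the value of $\nu$ is known. Before any further transmission starts, all running subroutines are stopped. The head repeats link $\nu$ and finishes segment $i^*$ alone. It then pauses until it has used $b+d_A+1$ periods in that segment. After this, the leader's runs on the later segments are executed in full. If $\nu=\infty$, the head makes one final pause.

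These rules are causal, and the head always finds its link free. The head has $N(b+d_A)+1$ periods. Each link is used at most $c_A+c_B$ times, since no follower request is performed on link $\nu$. Every non-head transmission starts within $N^2s=\sigma\sqrt{N^4b}$ of the head time of its link.

Repeating the construction $N^3$ times therefore gives a plan with the stated length, multiplicity and lag rate. It remains to bound $\mathbb E[Y]$ for one block of $Nb$ links.

*2) Absence of conflicts.* Let $E$ be the event that all $2N$ runs are $u$-regular. By (3) and Lemma 3,
$$\Pr[E^c]=O(Nu^{-4})=O(N^{-1/5}).$$
Assume that $E$ holds, and consider times before $h_\nu^A$, or all times if $\nu=\infty$.

Each segment takes the leader at least $bm-2us$. This is at least $H$, because $b\ge N$ and $v\le4K$. Hence segment $i\ge2$ is muted exactly when $G_{i-1}\le H$. Also $|G_i-G_{i-1}|\le4us$ and $G_1=a>H$. Every unmuted segment therefore has $G_i>8us$. By Lemma 3, on each link of such a segment, all leader transmissions end before any follower transmission starts.

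On a link $k<\nu$, every follower request comes no earlier than $h^B_{k-1}>h_k^A$. It comes no later than
$$h_k^A+a+4Nus+7us\le h_k^A+N^2s .$$
In a muted segment, only the leader's head has used the link before the follower. It follows that all follower requests on links $k<\nu$ are performed, and so are all leader requests in unmuted segments.

*3) Level gained.* Let $Y_i^A$ and $Y_i^B$ be the values of $Y$ for the individual runs. Put
$$R=\max_{j\le N}\Big|\sum_{i\le j}(Y_i^A-\mathbb EY_i^A)\Big|+\max_{j\le N}\Big|\sum_{i\le j}(Y_i^B-\mathbb EY_i^B)\Big| .$$
Doob's inequality gives $\mathbb E[R]\le2\sqrt N$. Let $U$ be the number of $i\le N$ with $0\le G_i\le H$. Since $h^B_{(i-1)b}\le t_i^B$ and $t_i^A\le h^A_{(i-1)b+1}$, we have, for $i\le N$,

$$G_i\le0\ \Longrightarrow\ i^*\le i.\tag{5}$$

Suppose $\nu=\infty$. By (5), at most $U$ segments are muted. Follow the head in the muted segments and the best leader route in the others. On $E$, this gives
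$$NY\ge N\eta_A-R-U .$$

Suppose $\nu<\infty$. Follow the best follower routes in the segments $i\le i^*-2$, and then the follower's head to node $\nu-1$. This route arrives by time $h_\nu^A$, so it can take the repeated transmission. Continue with the new head to the end of segment $i^*$, and then with the best leader routes. On $E$, this gives
$$NY\ge i^*\eta_B+(N-i^*)\eta_A-2-2R .$$

In both cases, on $E$,

$$Y\ge\eta_A+\tfrac12(\eta_B-\eta_A)\mathbb 1\{N/2<i^*\le N\}-\frac{2+2R+U}{N}.\tag{6}$$

*4) The gap process.* By (P1),
$$G_i=a+D_i+(i-1)(d_B-d_A)m,$$
where $D_i$ is a sum of $(i-1)(2b+d_A+d_B)$ independent terms distributed as $\pm(S-m)$. The variance of $D_i$ lies between $2(i-1)s^2$ and $4(i-1)s^2$. By (3), the drift term has absolute value at most $s\sqrt N$.

The Berry–Esseen theorem gives $\Pr[0\le G_i\le H]=O(u/\sqrt i)$. Hence $\mathbb E[U]=O(N^{4/5})$.

Now consider the independent events
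$$F_1=\Big\{\max_{i\le N/2}|D_i|\le2s\sqrt N\Big\},\qquad F_2=\big\{D_N-D_{N/2}\le-7s\sqrt N\big\}.$$
Kolmogorov's inequality gives $\Pr[F_1]\ge1/2$. The Berry–Esseen theorem gives $\Pr[F_2]\ge\Phi(-7)/2$, where $\Phi$ is the standard normal distribution function.

On $E$, every link $k$ of segment $i$ satisfies $h^B_{k-1}-h_k^A\ge G_i-7us$. On $F_1$, we have $G_i\ge s\sqrt N>7us$ for $i\le N/2$. Thus $i^*>N/2$ on $E\cap F_1$. On $F_1\cap F_2$, we have $G_N\le0$, so $i^*\le N$ by (5).

The right side of (6) is at most $1$, and $Y\ge0$ outside $E$. Taking expectations gives (4) with $\kappa=\Phi(-7)/8$. ∎

### C. Average AoI

**Proof of Theorem 1.** The lower bound is Lemma 1(a).

*1) The base plan.* The *base plan* of length $b$ makes one pause and then forwards the update. It has $d=c=1$, and $V$ is distributed as $S$. With $\theta_1=m/b$, the Cauchy–Schwarz inequality bounds its efficiency:

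$$\mathbb E[\min(S/m,1)]\ge\mathbb E\Big[\frac{S}{m+S}\Big]\ge\frac1{2+v}\ge\frac1{2+4K}\triangleq\eta_* .\tag{7}$$

Choose $r_0\ge7$, depending only on $K$, such that $2^{r_0}\ge\max(N_0,4K)$ and

$$\sum_{r\ge r_0}\Big((1-\kappa)^r+\frac{C_1}{\kappa}2^{-r/5}\Big)\le\frac{\eta_*}2.\tag{8}$$

Let $B_{r_0}$ be the base plan of length $b_{r_0}=\lceil2^{12r_0^2}/v\rceil$. Keep $\theta_1=m/b_{r_0}$ fixed for the rest of the proof.

*2) The hierarchy.* We construct plans $B_r$, for $r\ge r_0$, whose parameters satisfy

$$vb_r\ge2^{12r^2},\qquad d_r\le2^{4r^2},\qquad c_r\le r!\,.\tag{9}$$

Suppose $B_r$ is given, with efficiency $\eta_r$. Put $N=2^r$, and let $A_0$ be plain forwarding on $b_r$ links. For $j=0,\dots,r-1$, obtain $A_{j+1}$ from Lemma 4. The leader is $A_j$, and the follower is $B_r$ repeated $N^{4j}$ times. Both have length $N^{4j}b_r\ge N$.

The lag rate of $A_j$ is at most $\sum_{l\ge0}(N^{4l+1}b_r)^{-1}\le1/b_r$. Both lags are therefore at most $N^{4j}2^{4r^2}$. Condition (3) holds because
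$$N^{4j+1}2^{8r^2}\le2^{12r^2}\le vb_r .$$

Set $B_{r+1}=A_r$. Then $b_{r+1}=2^{4r^2}b_r$, $d_{r+1}\le2^{4r^2}$ and $c_{r+1}=1+rc_r$. Since $16r^2\ge12(r+1)^2$ for $r\ge7$, the bounds (9) hold for $r+1$.

Let $e_j$ be the smaller of $\eta_r$ and the efficiency of $A_j$. By (4),
$$\eta_r-e_{j+1}\le(1-\kappa)(\eta_r-e_j)+C_1N^{-1/5}.$$
Iterating gives
$$\eta_{r+1}\ge\eta_r-(1-\kappa)^r-\frac{C_1}{\kappa}2^{-r/5}.$$
By (7) and (8), $\eta_r\ge\eta_*/2$ for all $r$.

*3) The whole line.* Given a large $n$, take the largest $r$ with $b_r\le n^{3/4}$. Since $\log b_r$ grows like $r^3$, both $2^{4r^2}$ and $r!$ are $n^{o(1)}$. In particular, $b_r=n^{3/4-o(1)}$.

Run $B_r$ a total of $\lfloor n/b_r\rfloor$ times, and use plain forwarding on the remaining links. This is a plan of length $n$, lag at most $n^{1/4+o(1)}$ and multiplicity $n^{o(1)}$. Apply Chebyshev's inequality to the independent values of $Y$. With probability tending to one,
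$$V\ge\frac{\eta_*\theta_1}{4}\,n\ge\gamma\frac{\sigma^2}{m}\,n,\qquad\text{where }\gamma=\frac{\eta_*}{8}\,2^{-12r_0^2}.$$

By Lemma 3, for a constant $u$ the run is $u$-regular with probability at least $3/4$. In a regular run, all transmissions on link $k$, and all waiting at node $k$ of routes up to time $T$, occur within $6u\sigma\sqrt n$ of $km$. Lemma 2 with $t_k=km$ and $\tau=O(\sqrt n)$ completes the proof. ∎

### D. The Largest Free Load

Define $\theta^*=\sup\{\theta:\rho_\infty(\theta)=0\}$.

**Theorem 2.** If $\sigma>0$, then

$$\gamma\frac{\sigma^2}m\le\theta^*\le\inf_{\alpha,\beta>0}\frac1\beta\Big[(\alpha+\beta)m+\ln\frac{M_S(\alpha+\beta)}{1-M_S(\alpha)}\Big]<m.\tag{10}$$

There is an absolute constant $\gamma_0>0$ such that, for Gamma service with shape $\xi\ge1$,
$$\gamma_0\frac m\xi\le\theta^*\le\frac m\xi\big(1+4\ln(1+\xi)\big).$$

**Proof.** The lower bounds follow from Theorem 1. For the Gamma laws, the kurtosis is $3+6/\xi\le9$.

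Describe a route by its *code* $(j_1,\dots,j_n)$. After reaching node $k-1$, the route lets $j_k\ge0$ transmissions of its update start on link $k$, and takes the next one. Let $D$ be the time from the arrival of the update to the end of the route.

For a fixed code, each of these $\sum_k(j_k+1)$ transmissions is identified when it starts, and they occupy disjoint time intervals. Successive conditioning gives
$$\mathbb E\big[e^{-\alpha D-\beta X};\ \text{the route exists}\big]\le\prod_{k=1}^nM_S(\alpha)^{j_k}M_S(\alpha+\beta).$$

If $L\le n\phi$, then by (2) some route has $D\le n\phi$ and $X\le n(\phi-\theta)$. Summing over all codes,
$$\Pr[L\le n\phi]\le\Big(e^{(\alpha+\beta)\phi-\beta\theta}\,\frac{M_S(\alpha+\beta)}{1-M_S(\alpha)}\Big)^n .$$
If $\theta$ exceeds the infimum in (10), this is exponentially small for some $\phi>m$. Lemma 1(b) then gives $\rho_\infty(\theta)>0$. The infimum is below $m$, because $M_S(\alpha+\beta)\to0$ as $\beta\to\infty$.

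For Gamma service, $M_S(\alpha)=(1+\alpha m/\xi)^{-\xi}$. Take $\alpha=\beta=2\ln(1+\xi)/m$. Since $1+2y\ge e^y$ on $[0,\ln2]$, we get $M_S(\alpha)\le1/(1+\xi)$. Hence $-\ln(1-M_S(\alpha))\le1/\xi$. Also,
$$2\alpha m+\ln M_S(2\alpha)\le8\ln^2(1+\xi)/\xi .$$
Substituting into (10) gives the claim. ∎

## V. At Most $c$ Transmissions per Link

For the converse in this section, we assume that for some $t_0>0$,

$$\Pr[S\le t]\le\frac{t}{2t_0}\qquad\text{for all }t\ge0.\tag{11}$$

This holds if $S$ has a bounded density or is bounded away from zero.

**Theorem 3.** Let $\sigma>0$, assume (11), and fix $c<\infty$. There is $C$, depending only on $c$ and the law of $S$, such that for all sufficiently small $\theta>0$,
$$\frac1C\Big(\frac{\theta}{\ln(1/\theta)}\Big)^{2^{c-1}}\le\rho_c(\theta)\le C\,\theta^{2^{c-1}}.$$
In particular, $\rho_c(\theta)>0$ for every $\theta>0$. The upper bound does not need (11).

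### A. Achievable Average AoI

Put $\eta_j=(\kappa/2)^{j-1}\eta_*$. Fix an even $N\ge N_0$ with $C_1N^{-1/5}\le\eta_c$. Let $B^{(1)}$ be the base plan of length $b_1=\lfloor\eta_cm/(2\theta)\rfloor$, and put $\theta_1=m/b_1$.

Suppose that $B^{(j)}$, with $j<c$, has length $b_j\ge b_1$, multiplicity $j$, lag at most $N^3$ and efficiency at least $\eta_j$. Repeat it $q=\lfloor vb_j/N^7\rfloor$ times. Apply Lemma 4 with this plan as the follower and plain forwarding as the leader. For small $\theta$, we have $q\ge1$ and $b_j\ge N$. Condition (3) holds because $N(qN^3)^2\le vqb_j$.

The resulting plan $B^{(j+1)}$ has multiplicity $j+1$, lag $N^3$, efficiency at least $\eta_{j+1}$, and length
$$b_{j+1}=N^4qb_j\ge\frac{vb_j^2}{2N^3}.$$
Hence $B^{(c)}$ has lag rate $f=O(\theta^{2^{c-1}})$. Its mean gain in level per link is at least $\eta_c\theta_1\ge2\theta$.

Repeat $B^{(c)}$ along the line. By the strong law, Lemma 2 applies with $t_k=km(1+f)$ and some $\tau=o(n)$. Thus $\rho_c(\theta)\le mf$, which is the upper bound.

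### B. Lower Bound on Average AoI

Fix an update, and number its transmissions on each link in order of time. Let $\mathrm{nx}_k(i)$ be the number of the first transmission on link $k+1$ that starts at or after the end of transmission $i$ on link $k$. Set it to $\infty$ if there is none. This function is nondecreasing in $i$.

A route is a sequence $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ with $\Gamma_{k+1}\ge\mathrm{nx}_k(\Gamma_k)$. It *skips* at node $k$ if this inequality is strict. It is *joined* at node $k$ if transmission $\Gamma_k+1$ on link $k$ exists and $\mathrm{nx}_k(\Gamma_k+1)\le\Gamma_{k+1}$. In other words, the next copy arrives before the route leaves. Let $\mathrm{sk}(\Gamma)$ and $\mathrm{jn}(\Gamma)$ count these nodes.

**Lemma 5.** Let $\Gamma$ and $\Lambda$ be routes with $\Gamma\le\Lambda$ coordinatewise. There is a route $\Gamma'$ with
$$\min(\Gamma_k+1,\Lambda_k)\le\Gamma'_k\le\Lambda_k\ \text{ for all }k,\qquad\mathrm{sk}(\Gamma')\le\mathrm{sk}(\Gamma)+2\,\mathrm{jn}(\Gamma)+1 .$$

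**Proof.** Put $\Gamma'_1=\min(\Gamma_1+1,\Lambda_1)$ and
$$\Gamma'_{k+1}=\max\{\mathrm{nx}_k(\Gamma'_k),\ \min(\Gamma_{k+1}+1,\Lambda_{k+1})\}.$$
Monotonicity of $\mathrm{nx}_k$ gives $\Gamma'\le\Lambda$. If $\Gamma'$ skips at node $k$, then $\mathrm{nx}_k(\Gamma'_k)<\min(\Gamma_{k+1}+1,\Lambda_{k+1})$. There are three cases.

- If $\Gamma_k<\Lambda_k$, then $\Gamma'_k\ge\Gamma_k+1$, so $\Gamma$ is joined at $k$.
- If $\Gamma_k=\Lambda_k$ and $\Gamma_{k+1}=\Lambda_{k+1}$, then $\Gamma$ skips at $k$.
- Otherwise, $\Lambda$ separates from $\Gamma$ at $k$.

Between two separations there is a node $l$ with $\Gamma_l<\Lambda_l$ and $\Gamma_{l+1}=\Lambda_{l+1}$. The route $\Gamma$ is joined there. So there are at most $\mathrm{jn}(\Gamma)+1$ separations. ∎

Next we show that a route with few skips cannot be unusually fast, and that it pays for its joins. Recall that $D(\Gamma)$ is the time from the arrival of the update to the end of $\Gamma$. Put
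$$\delta=t_0/12,\qquad\psi(x)=\sqrt{2\,\mathbb E[S^2]\,x\ln(e^2c/x)}.$$

**Lemma 6.** Let $x>0$ be sufficiently small. Under any policy in $\Pi_c$, and conditionally on the arrivals, the following holds with probability at least $1-2ce^{-xn}$. Every route with $\mathrm{sk}(\Gamma)\le xn$ satisfies
$$X(\Gamma)\ge n(m-\psi(x)),\qquad D(\Gamma)-\delta\,\mathrm{jn}(\Gamma)\ge n(m-\psi(x)).$$

**Proof.** Let $0<\alpha\le1/t_0$. For $y\in[0,\infty]$, condition (11) gives
$$1-\mathbb E[e^{-\alpha\min(S,y)}]=\int_0^y\alpha e^{-\alpha t}\Pr[S>t]\,dt\ge\frac{\alpha}{2e}\min(y,t_0).$$
It also gives $(e^{\alpha\delta}-1)\Pr[S\le y]\le\frac\alpha6\min(y,t_0)$. Together, these yield

$$\mathbb E\big[\exp\big(-\alpha\min(S,y)+\alpha\delta\,\mathbb 1\{S\le y\}\big)\big]\le1.\tag{12}$$

Fix a code, as in the proof of Theorem 2. Condition on the history up to the time when its route reaches node $k$. Let $I$ be the time the route waits there. Let $S'$ be the duration of the update's next transmission on link $k$. This variable is independent of that history.

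Now fix all randomness other than $S'$. Whether this transmission starts before the route leaves does not depend on $S'$. If it does not, there is no join. Suppose that it does, at time $t$. Until it ends, the policy's actions do not depend on $S'$. Hence there is $y\in[0,\infty]$, not depending on $S'$, with two properties:

- If $S'>y$, the route leaves at time $t+y$ and is not joined.
- If $S'\le y$, the route does not leave before time $t+S'$.

In both cases,
$$I-\delta\,\mathbb 1\{\text{joined}\}\ge\min(S',y)-\delta\,\mathbb 1\{S'\le y\}.$$
By (12), the conditional expectation of $\exp(-\alpha I+\alpha\delta\,\mathbb 1\{\text{joined}\})$ is at most $1$.

Each transmission of the route is independent of the past when it starts. Conditioning successively at nodes and links gives
$$\mathbb E[e^{-\alpha X};\ \text{the route exists}]\le M_S(\alpha)^n,$$
$$\mathbb E[e^{-\alpha(D-\delta\,\mathrm{jn})};\ \text{the route exists}]\le M_S(\alpha)^n .$$

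Take $\alpha=\psi(x)/\mathbb E[S^2]$, which is at most $1/t_0$ for small $x$. By (1), each claimed inequality fails for this code with probability at most $(e^2c/x)^{-xn}$. Skips correspond to the nonzero entries among $j_2,\dots,j_n$, and every entry is below $c$. So at most $c(ec/x)^{xn}$ codes have at most $xn$ skips. A union bound completes the proof. ∎

**Proof of the lower bound in Theorem 3.** For small $f>0$, define
$$x_1=f^2,\qquad x_{r+1}=2x_r+\frac2\delta\big(f+\psi(x_r)\big).$$
Since $x_r\ge f^2$, induction gives

$$\psi(x_r)=O\big(f^{2^{1-r}}\ln(1/f)\big),\qquad r\le c.\tag{13}$$

Outside an event of exponentially small probability, the conclusion of Lemma 6 holds for each of $x_1,\dots,x_c$. Assume this, let $n\ge1/x_1$, and suppose that $L\le n(m+f)$. Let $\Lambda$ be the route of the delivered copy.

The route $\Gamma^1=(1,\dots,1)$ has no skips. Apply Lemma 5 repeatedly to obtain $\Gamma^2,\dots,\Gamma^c$. Then $\min(r,\Lambda_k)\le\Gamma^r_k\le\Lambda_k$, so $\Gamma^c=\Lambda$. Moreover, $D(\Gamma^r)\le L$ for every $r$.

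If $\mathrm{sk}(\Gamma^r)\le x_rn$, then Lemma 6 gives $\mathrm{jn}(\Gamma^r)\le n(f+\psi(x_r))/\delta$. Lemma 5 then gives $\mathrm{sk}(\Gamma^{r+1})\le x_{r+1}n$. By induction, $\mathrm{sk}(\Lambda)\le x_cn$. By (2), Lemma 6 and (13),
$$\theta\le\frac{L-X(\Lambda)}n\le f+\psi(x_c)=O\big(f^{2^{1-c}}\ln(1/f)\big).$$

Take $f=(\epsilon\theta/\ln(1/\theta))^{2^{c-1}}$ with a small constant $\epsilon>0$. For small $\theta$, the last display is a contradiction. Hence $\Pr[L\le n(m+f)]$ is exponentially small, and Lemma 1(b) gives $\rho_c(\theta)\ge f$. ∎

## VI. Functional Dependence of Service Times

We now return to the tradeoff of [1], in which computation is optional and shortens the packet. Let $W=0$. A copy of level $w$ now needs time $g(w/n)S$ on a link, where $g:[0,\infty)\to(0,\infty)$ is differentiable and $g'<0$. The scaling keeps computation and transmission times of the same order. The exponential curve used in [1] is an example. We write $\Delta_c^*(n)$ for the minimum average AoI in this model, and put
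$$\phi_g=\min_{p\ge0}\{p+mg(p)\}.$$

**Theorem 4.** We have $\Delta_1^*(n)/n\to\phi_g$. If $\sigma>0$, then $\limsup_n\Delta_2^*(n)/n<\phi_g$.

**Proof.** With one transmission per link, an update delivered at level $np$ has $L\ge np+g(p)Z_n$. Outside an event of exponentially small probability, $Z_n\ge n(m-\epsilon)$, and then $L\ge n(\phi_g-\epsilon g(0))$. Lemma 1(b) gives the lower bound.

Let $p$ attain $\phi_g$. Raise the level to $np$ by sharing this work equally among the first $\lceil\sqrt n\rceil$ nodes, and then forward. The proof of Lemma 2 still applies, since every duration is at most $g(0)S$. It gives $\Delta_1^*(n)\le n\phi_g+o(n)$.

With two transmissions per link, start in the same way. On the next $\lfloor n/2\rfloor$ links, run the rule of Section V-A with $c=2$, a small load $\theta$, and time scaled by $g(p)$. Every copy there has level at least $np$, so its transmission takes at most $g(p)S$. The value of $S$ is known at completion, so we can pad the duration to exactly $g(p)S$.

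With probability tending to one, this stage raises the level by at least $n\theta g(p)/2$. Forward the update over the remaining links, padding in the same way. Lemma 2 gives
$$\limsup_n\frac{\Delta_2^*(n)}n\le p+\frac{g(p)}2\big(m+C\theta^2\big)+\frac m2\,g\Big(p+\frac{\theta g(p)}2\Big).$$
The right side equals $\phi_g$ at $\theta=0$ and has a negative derivative there. ∎

## VII. Conclusions

In a long non-preemptive tandem, computation and transmission times add when each update crosses each link once, or when links are deterministic. With random links and repeated transmissions, a small computation load becomes much cheaper. Under (11), each extra copy squares its price up to constant and logarithmic factors. With unlimited copies, the price is exactly zero below a positive critical load.

These conclusions rely on independent service times for repeated transmissions, free copying of the computation state, and a controller that sees the whole line. We have not determined the exact value of $\theta^*$, whether the logarithms in Theorems 2 and 3 are needed, or the true order of the second term in Theorem 1. It is also open whether Theorem 1 can be achieved with local information only.

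## Appendix: Proof of Lemma 2

Let $Q$ be the longest transmission in one isolated run of the rule. A run has at most $n^2$ transmissions, so $\Pr[Q>x]\le n^2\mathbb E[S^4]/x^4$. After enlarging $\tau$ by a constant factor, we may assume that
$$\Pr[Q>i\tau]\le\frac1{8i^4}\quad(i\ge1),\qquad e^{-3\lambda\tau}\le\frac12 .$$

Start round $j\ge1$ at time $3j\tau$, using the newest arrival in $(3(j-1)\tau,\,3j\tau]$. If there is no such arrival, the round is empty. Each update is used in at most one round, so the policy belongs to $\Pi_c$.

Round $j$ owns link $k$ and processor $k$ during $3j\tau+[t_k-\tau,t_k+\tau]$. It follows the rule until it would use a processor or start a transmission outside the corresponding window, or finds a link occupied by another round. At that point it is abandoned, and its transmissions in progress run to completion.

Attach an independent complete isolated run to every round, including the empty ones. Let $Q_j$ be its longest transmission. Round $j$ delivers by time $3j\tau+t_n+\tau$ if the following three conditions hold:

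1. The round is nonempty.
2. Its isolated run satisfies the event in the lemma.
3. $Q_{j-i}\le i\tau$ for all $1\le i<j$.

The third condition ensures that transmissions of earlier rounds end before the windows of round $j$ open. Call a round *good* if all three hold.

Take $h$ consecutive rounds and put $l=\lceil h^{2/3}\rceil$. Form $\lfloor h/l\rfloor$ disjoint groups of $l$ consecutive rounds. For the last round of each group, consider the three conditions with the third restricted to $i<l$. These events are independent across groups, and each has probability at least $1/8$.

The probability that the third condition fails with some $i\ge l$, for any of these last rounds, is $O((h/l)\,l^{-3})=O(h^{-5/3})$. Hence none of the $h$ rounds is good with probability at most
$$(7/8)^{\lfloor h/l\rfloor}+O(h^{-5/3}).$$
The sum of this bound over $h$ is an absolute constant.

At time $t\ge t_n+4\tau$, take the last round $j$ with $3j\tau+t_n+\tau\le t$. Let $J$ be the number of consecutive rounds ending at $j$ that are not good. Then $\mathbb E[J]=O(1)$ and
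$$\Delta(t)\le t_n+\tau+3\tau(J+2).$$
Taking expectations proves the lemma. ∎
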